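# Minimum Duration and Minimum Travel Time Paths with Piecewise Polynomial FIFO Travel Times: High Accuracy in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

When travel times depend on the time of day, a traveler must choose both a route and when to drive it. Two natural objectives are the duration of the trip and the time spent in motion. The known polynomial algorithms for these objectives require piecewise linear travel times. Approximating a curved travel time function in this way takes a number of breakpoints that is exponential in the number of digits of accuracy.

We show that linearity is not needed. For networks with $n$ nodes and continuous, piecewise polynomial, first-in first-out travel times of any degree, we give a dynamic discretization discovery algorithm that solves both problems in time $\kappa^{O(\log n)}$. Here the objective and the deadline $T$ are met to within $\varepsilon T$, and $\kappa$ is the number of bits in the instance and in $\varepsilon$. The same bound holds for piecewise polynomial speeds bounded away from zero. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. In contrast, if quadratic travel times are replaced by their linear interpolants at integer times, with the horizon given in binary, minimizing duration to such accuracy is NP-hard even on a single path.

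**keywords:** time-dependent shortest paths, nonlinear travel times, minimum duration, minimum travel time, dynamic discretization discovery, quasi-polynomial time

## 1 Introduction

In a congested network, the time needed to cross an arc depends on when the arc is entered. We make the usual First-In First-Out (FIFO) assumption that entering later never means leaving earlier. For a fixed departure time, an earliest arrival path is then easy to find. The difficulty begins when departure times are decisions.

He et al. (2022) study two such problems. The Minimum Duration Problem (MDP) minimizes the time between leaving the source and reaching the sink. The Minimum Travel Time Problem (MTTP) minimizes the time spent on arcs, with free waiting at nodes. For piecewise linear travel times, both can be solved by computing shortest path trees at every breakpoint. He et al. apply dynamic discretization discovery (DDD), introduced by Boland et al. (2017), and observe that a small fraction of the breakpoints is usually enough.

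The breakpoints in their random instances come from sampling polynomials and sine waves at integer times. Finer sampling adds breakpoints without adding any feature to the underlying traffic. This raises a basic question about DDD. Can the underlying nonlinear problem be solved with a number of time points that depends only polylogarithmically on the resolution, and that is not exponential in the size of the network?

In this paper, we prove that it can. For continuous FIFO travel times with $K$ polynomial pieces of degree at most $\Delta$,

$$K\Delta^2\,\bigl(n\log(\Lambda/\varepsilon)\bigr)^{O(\log n)}$$

shortest path computations solve both problems to within $\varepsilon T$ in the objective and the deadline $T$. Here $\Lambda$ bounds the slopes of the arcs' arrival functions. The algorithm discovers the time points adaptively and certifies its own accuracy.

The main obstacle is that arrival functions compose along a path. Even for quadratic arcs, a path can have an arrival function of degree exponential in $n$, so counting intersections by degree is of no use. We show that FIFO hides this growth at any prescribed precision. The arrival functions split into few pieces, each of which extends to a large complex disc, and this property survives both composition and approximate minimization.

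Section 2 states the results and reviews earlier work. Section 3 proves the structural theorem, and Section 4 turns it into an algorithm. Section 5 gives complementary lower bounds.

## 2 Problem Description

Let $D=(N,A)$ be a directed network with $N=\{1,\dots,n\}$, source $1$, sink $n\ge2$ and horizon $[0,T]$. Each arc has a continuous travel time $c_{ij}(t)>0$ such that $t+c_{ij}(t)$ is nondecreasing. We put $c_{ij}(t)=c_{ij}(T)$ for $t>T$.

A *timed path* $((i_1,t_1),\dots,(i_m,t_m))$ follows a path from $1$ to $n$ and satisfies $t_1\ge0$ and $t_{r+1}\ge t_r+c_{i_ri_{r+1}}(t_r)$. It is *feasible* if $t_m\le T$. Over feasible timed paths, the MDP minimizes $t_m-t_1$ and the MTTP minimizes $\sum_r c_{i_ri_{r+1}}(t_r)$. Allowing repeated nodes changes neither problem, since a cycle can be replaced by waiting. We assume that a feasible timed path exists.

With nonlinear travel times, breakpoints no longer locate the optimum. For a single arc with $c_{12}(t)=1+(t-1)^2/4$ and $T=3$, the only optimal departure is $t=1$. Optimal times are in general irrational, so we use weak optimization.

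**Definition 1** *For rational $0<\varepsilon\le1/2$, an* $\varepsilon$-solution *is a timed path that arrives by time $(1+\varepsilon)T$ and whose objective value is at most the optimal value plus $\varepsilon T$.*

The travel time inequalities of an $\varepsilon$-solution hold exactly. Polynomials in the input are given by full lists of rational coefficients, breakpoints are rational, and $\kappa$ denotes the encoding length of the input, including $\varepsilon$. A *shortest path computation* means one run of the Bellman–Ford algorithm from a fixed node and time.

**Theorem 1** *Let the travel times be continuous and FIFO, and let the integer $\Lambda\ge2$ be a Lipschitz constant for every function $t+c_{ij}(t)$. Put*

$$d=\bigl\lceil\log_2\bigl(100\,n\Lambda^{n^2}/\varepsilon\bigr)\bigr\rceil .$$

*Suppose we are given piecewise polynomials within $8^{-d}T$ of the $c_{ij}$ on $[0,T]$, of degree at most $\Delta$, where $\Delta\ge1$, and with $K$ pieces in total. Then $\varepsilon$-solutions of the MDP and the MTTP can be found deterministically with*

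$$K\Delta^2\,\bigl(n\log_2(\Lambda/\varepsilon)\bigr)^{O(\log n)}$$

*shortest path computations. The total number of bit operations is at most this bound times a polynomial in $\kappa$.*

*In particular, if the $c_{ij}$ are themselves given as piecewise polynomials, the running time is $\kappa^{O(\log n)}$.*

The last statement follows from the others, because a valid $\Lambda$ with polynomially many bits can be read off the coefficients.

For the lower bounds, call an instance *quadratic* if $T$ is an integer and each $c_{ij}$ is a single polynomial of degree at most two on $[0,T]$. Its *sampled version* has the same binary encoding, but each $c_{ij}$ is replaced by its linear interpolant at the integers. This is the sampling rule of He et al. (2022).

The Exponential Time Hypothesis (ETH) implies that 3-SAT on $v$ variables cannot be solved in time $2^{o(v)}$. Its strong form (SETH) says that there is no $\gamma>0$ for which SAT can be solved in time $O(2^{(1-\gamma)v})$ for every fixed clause width (Impagliazzo and Paturi 2001).

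**Theorem 2** *Consider finding $\varepsilon$-solutions of quadratic FIFO instances.*

*(a) Under ETH, neither the MDP nor the MTTP can be solved in time $\kappa^{o(\log\kappa)}$, even on acyclic networks with one nonlinear arc.*

*(b) Under SETH, the sampled version of neither problem can be solved in time $\kappa^{O(1)}T^{1-\gamma}$ for any fixed $\gamma>0$.*

*(c) The sampled version of the MDP is NP-hard, even when the network is a path.*

**Earlier work.** Orda and Rom (1990) treat general travel times, but count operations on whole functions rather than their cost. For piecewise linear FIFO travel times, Foschini et al. (2014) show that the earliest arrival function has $Kn^{O(\log n)}$ pieces and that the MDP is polynomially solvable. He et al. (2022) extend polynomial solvability to the MTTP. These arguments use the fact that compositions of linear functions are linear. Applying them after linear interpolation takes $\Omega(\varepsilon^{-1/2})$ pieces for a fixed parabola. Enumerating paths avoids this cost but is exponential in $n$. To our knowledge, no earlier bound for either problem is both polylogarithmic in $1/\varepsilon$ and subexponential in $n$, even for quadratic FIFO arcs.

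In the *parametric* shortest path problem, all arc weights are evaluated at the same parameter and added. With linear weights, the shortest path changes $n^{\Theta(\log n)}$ times in the worst case (Gusfield 1980, Carstensen 1983, Mulmuley and Shah 2001). Gajjar and Radhakrishnan (2019) extend the upper bound to weights of fixed degree. Degrees do not grow along paths in that model. When nonlinear functions are composed and FIFO is dropped, Gajjar et al. (2021) prove NP-hardness.

Our proofs borrow several ideas. Splitting paths at a middle node is the argument behind Gusfield's bound. Subdividing geometrically toward complex singularities is used in analytic parametrization (Yomdin 2015). Lemma 2 is a form of the bounded distortion argument of one-dimensional dynamics. The three-copy recursion of Section 5.1 is modeled on the constructions of Carstensen and of Mulmuley and Shah.

## 3 Foundational Theory for Nonlinear Travel Times

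Rescale time so that $T=1/2$, which does not change slopes. Throughout Sections 3 and 4,

$$\Gamma=\Lambda^n,\qquad \delta=8^{-d},\qquad \rho=2^{-d},\qquad \eta=\frac{\varepsilon}{100n}.$$

Since $2^d\ge100n\Gamma^n/\varepsilon$ and $\Gamma\ge4$, we have

$$21n\Gamma^2\,4^{-d}\le\rho,\qquad 3\Gamma\rho\le\eta,\qquad 4\Gamma\delta\le(2\Gamma)^n\delta\le\eta. \tag{1}$$

Write $[x]$ for the point of $[0,1]$ nearest to $x$. For $t\in[0,1]$, let $f_{ij}(t)=[t+c_{ij}(t)]$ for arcs, $f_{ii}(t)=t$, and $f_{ij}(t)=1$ for all other pairs. These functions are nondecreasing and $\Lambda$-Lipschitz, and $f_{ij}(t)\ge t$. The input supplies piecewise polynomials $q_{ij}$ on $[0,1]$, each with at most $K+1$ pieces, such that $|[q_{ij}]-f_{ij}|\le\delta$.

Define $a^0_{ii}(t)=t$, $a^0_{ij}(t)=1$ for $j\ne i$, and

$$a^h_{ij}(t)=\min_k f_{kj}\bigl(a^{h-1}_{ik}(t)\bigr). \tag{2}$$

By monotonicity, $a^h_{ij}$ is the earliest arrival time using at most $h$ arcs, capped at $1$. It is nondecreasing and $\Lambda^h$-Lipschitz, and

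$$a^{h+h'}_{ij}=\min_k\, a^{h'}_{kj}\circ a^h_{ik}. \tag{3}$$

Put $a_{ij}=a^n_{ij}$. Removing cycles shows that $a_{ij}\le a_{kj}\circ a_{ik}$ for every $k$.

The goal of this section is the following result.

**Proposition 1** *For $1\le h\le n$, each $a^h_{ij}$ is within $8n\Gamma\delta$ of a piecewise polynomial of degree at most $d$ with $K\Delta^2(nd)^{O(\log n)}$ pieces.*

Low degree is lost under composition, so we carry a different property through the induction. Pieces may be open, closed or half-open intervals, and functions may jump between pieces.

**Definition 2** *Let $1\le h\le n$ and $R_h=8e^{1-h/n}$. A nondecreasing function $\varphi$ is* $h$-regular on an interval $J$ *if, for all $u<v$ in $J$, its restriction to $[u,v]$ extends holomorphically to a neighborhood of the disc $|z-u|\le R_h(v-u)$, and on this disc*

$$|\varphi(z)-\varphi(u)|\le e^{h/n}\,|z-u|\,\frac{\varphi(v)-\varphi(u)}{v-u}. \tag{4}$$

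*An* $h$-regular function with $S$ pieces *is a nondecreasing map $[0,1]\to[0,1]$ that is $h$-regular on each part of a partition into at most $S$ intervals.*

Note that $8\le R_h<22$. Constants are $h$-regular, and regularity passes to subintervals.

**Lemma 1** *On each of its pieces, an $h$-regular function is within $4\delta$ of a polynomial of degree at most $d$.*

**Proof.** Let $[u,v]$ lie in a piece. By (4), the function $w\mapsto\varphi(u+w(v-u))-\varphi(u)$ has modulus at most $8e$ for $|w|\le8$. Cauchy's estimate bounds its $k$th Taylor coefficient by $8e\cdot8^{-k}$. On $[0,1]$, the terms beyond degree $d$ therefore sum to at most $(8e/7)8^{-d}<4\delta$. If the piece is not closed, exhaust it by closed intervals and take a convergent subsequence of the resulting polynomials. □

The next lemma is where FIFO matters most: under composition, the numbers of pieces add.

**Lemma 2** *Let $\varphi$ be $h$-regular with $S$ pieces and $\psi$ be $h'$-regular with $S'$ pieces, where $h+h'\le n$. Then $\psi\circ\varphi$ is $(h+h')$-regular with $S+S'$ pieces.*

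**Proof.** Since $\varphi$ is nondecreasing, the preimages of the pieces of $\psi$ are intervals. Their common refinement with the pieces of $\varphi$ has at most $S+S'$ parts. Take $u<v$ in one part. If $\varphi(u)=\varphi(v)$, the composition is constant on $[u,v]$. Otherwise, for $|z-u|\le R_{h+h'}(v-u)$, inequality (4) gives

$$|\varphi(z)-\varphi(u)|\le e^{h/n}R_{h+h'}\bigl(\varphi(v)-\varphi(u)\bigr)=R_{h'}\bigl(\varphi(v)-\varphi(u)\bigr).$$

So $\varphi(z)$ lies in the disc to which $\psi$ extends from $[\varphi(u),\varphi(v)]$. Applying (4) to $\psi$ and then to $\varphi$ gives (4) for the composition. □

The next two proofs use a *monotone repair*. Suppose $\chi:[0,1]\to[0,1]$ is $h$-regular on each of $S$ pieces but may jump downward between them. Replace it by $\chi^*(t)=\sup_{s\le t}\chi(s)$. On each piece, $\chi^*$ is first constant and then equal to $\chi$, so it is $h$-regular with $2S$ pieces. Its uniform distance from any nondecreasing function is at most that of $\chi$.

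**Lemma 3** *Each $f_{ij}$ is within $2\delta$ of a $1$-regular function with $O(Kn\Delta^2d)$ pieces.*

**Proof.** Fix a polynomial piece $q$ of $q_{ij}$. Let $\mathcal Z$ be the set of complex zeros of $q'$, taken to be empty if $q$ is constant. Call an interval $J$ *short* if $|J|\le\delta/\Lambda$, and *far* if $\operatorname{dist}(J,\mathcal Z)\ge50n\Delta|J|$.

Bisect $[0,1]$ until every interval is short or far. There are $O(d)$ levels. At each level, each zero causes at most $100n\Delta+2$ bisections. We obtain $O(n\Delta^2d)$ intervals, which we intersect with the domain of the piece.

On a short interval, replace $f_{ij}$ by one of its values there, with error at most $\delta$. On a far interval, $q$ is monotone. If it is nonincreasing, then $f_{ij}$ varies by at most $2\delta$, and we again use a constant. If it is increasing, use $[q]$, which consists of $q$ and at most two constant pieces.

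It remains to check that an increasing $q$ is $1$-regular on a far interval $J$. Take $u<v$ in $J$, and choose $\xi\in[u,v]$ with $q'(\xi)=(q(v)-q(u))/(v-u)$. Every point of the disc $|z-u|\le22|J|$ is at distance at least $28n\Delta|J|$ from $\mathcal Z$. Summing over the zeros with multiplicity,

$$\left|\frac{q''(z)}{q'(z)}\right|=\Bigl|\sum_{\zeta}\frac1{z-\zeta}\Bigr|\le\frac1{28n|J|}.$$

Integration from $\xi$ to $z$, a distance of at most $23|J|$, gives $|q'(z)|\le e^{1/n}q'(\xi)$. Integrating $q'$ from $u$ to $z$ now gives (4). A monotone repair completes the construction. □

**Lemma 4** *Let $\varphi_1,\dots,\varphi_n$ be $h$-regular with $S$ pieces in total. Then $\min_k\varphi_k$ is within $8\delta$ of an $h$-regular function with $2dn^2S$ pieces.*

**Proof.** The common refinement has at most $S$ intervals. On each, take the polynomials $p_1,\dots,p_n$ of Lemma 1. The roots of their nonzero differences divide the interval into at most $dn^2$ parts, on each of which a single $p_k$ is smallest. On that part put $\chi=\varphi_k$, the regular function itself. Then $\chi$ is within $8\delta$ of the nondecreasing function $\min_k\varphi_k$. Apply a monotone repair. □

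**Proof of Proposition 1.** We construct $h$-regular approximations $\varphi^h_{ij}$ of $a^h_{ij}$, using Lemma 3 for $h=1$. For $h\ge2$, write $h_1=\lfloor h/2\rfloor$ and $h_2=\lceil h/2\rceil$. By Lemma 2, the $n$ functions $\varphi^{h_2}_{kj}\circ\varphi^{h_1}_{ik}$ are $h$-regular. Let $\varphi^h_{ij}$ be their approximate minimum from Lemma 4.

Each level of the recursion multiplies the bound on the number of pieces by $2dn^2\cdot2n$. The final bound is

$$O(Kn\Delta^2d)\,(4dn^3)^{\lceil\log_2n\rceil}.$$

Let $E_h$ be the largest error of any $\varphi^h_{ij}$. By (3) and the Lipschitz property of $a^{h_2}_{kj}$,

$$E_h\le E_{h_2}+\Lambda^{h_2}E_{h_1}+8\delta.$$

Induction gives $E_h\le8\delta(2h-1)\Lambda^{h-1}$. Lemma 1 adds at most $4\delta$. Since $\Lambda\ge2$, the total is at most $8n\Gamma\delta$. □

## 4 A Dynamic Discretization Discovery Algorithm for the MDP and the MTTP

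The algorithm never constructs the functions of Section 3. It interpolates the labels of a few shortest path computations and tests the interpolants against Bellman's equations. If the test fails, it refines the discretization.

### 4.1 Discovering the time points

We round upward so that computed paths can actually be traveled. For $k\ne j$, let $\bar f_{kj}(t)$ be $[q_{kj}(t)]+\delta$, rounded up to a multiple of $\delta$ and capped at $1$. Let $\bar f_{jj}(t)=t$. Then $f_{kj}\le\bar f_{kj}\le f_{kj}+3\delta$. A shortest path computation from $(i,t)$ evaluates (2) with $\bar f$ in place of $f$. Call the resulting labels $y^h_{ij}(t)$, and put $y_{ij}=y^n_{ij}$.

If numbers in $[0,1]$ have the correct values at $h=0$ and satisfy (2) to within $\beta$, then for $h\le n$ they are within

$$\beta(1+\Lambda+\dots+\Lambda^{n-1})\le\Gamma\beta \tag{5}$$

of the exact labels. Together with $\bar f\ge f$, this gives

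$$a^h_{ij}\le y^h_{ij}\le a^h_{ij}+3\Gamma\delta. \tag{6}$$

Fix a node $i$ and a closed interval $I\subseteq[0,1]$. For $1\le h\le n$, let $p^h_j$ be the polynomial of degree at most $d$ that interpolates $y^h_{ij}$ at $d+1$ equally spaced points of $I$, including its endpoints. Put $p^0_j=a^0_{ij}$.

**Definition 3** *The interval $I$ is* resolved *for $i$ if, for all $t\in I$, $j\in N$ and $1\le h\le n$,*

$$\Bigl|\,p^h_j(t)-\min_k\bigl[q_{kj}\bigl([p^{h-1}_k(t)]\bigr)\bigr]\Bigr|\le\rho. \tag{7}$$

Condition (7) is a Boolean combination of sign conditions on polynomially many rational polynomials in the single variable $t$. They have degree at most $d\Delta$ and coefficients of polynomial length. The test can therefore be performed in polynomial time by real root isolation and sign determination (Basu et al. 2006, Chapter 10).

**Lemma 5** *(a) If $I$ is resolved, then $|p^n_j-a_{ij}|\le\eta$ on $I$ for all $j$.*

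*(b) If every $a^h_{ij}$, for $j\in N$ and $1\le h\le n$, is within $8n\Gamma\delta$ of a polynomial of degree at most $d$ on $I$, then $I$ is resolved.*

**Proof.** (a) The numbers $[p^h_j(t)]$ satisfy (2) to within $\rho+\delta$, and (7) implies $|p^h_j-[p^h_j]|\le\rho$. By (5) and (1), the error is at most $\Gamma(\rho+\delta)+\rho\le3\Gamma\rho\le\eta$.

(b) For $x\in[0,d]$ and $k\in\{0,\dots,d\}$, the product of the distances from $x$ to the points of $\{0,\dots,d\}\setminus\{k\}$ is at most $d!$. So the $k$th Lagrange basis polynomial is bounded by $\binom dk$, and interpolation magnifies errors in the data by at most $2^d$. Using (6), on $I$ we have

$$|p^h_j-a^h_{ij}|\le8n\Gamma\delta+2^d(8n\Gamma\delta+3\Gamma\delta)\le20n\Gamma4^{-d}.$$

By (2), the left side of (7) is at most $(1+\Lambda)20n\Gamma4^{-d}+\delta\le21n\Gamma^24^{-d}\le\rho$. □

We need one more time point at each node to represent the deadline. If $y_{in}(0)>T+3\Gamma\delta$, put $\tau_i=0$. Otherwise, use bisection to find a multiple $\tau_i$ of $\delta$ with

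$$y_{in}(\tau_i-\delta)\le T+3\Gamma\delta<y_{in}(\tau_i).$$

This is possible because $y_{in}(1)=1$, and it does not require $y_{in}$ to be monotone. By (6), whenever $a_{in}(0)\le T$,

$$T<a_{in}(\tau_i)\le T+4\Gamma\delta\le T+\eta. \tag{8}$$

Finally, put $\sigma_r=(2\Gamma)^r\delta$ for $1\le r\le n$. These small delays will absorb rounding errors. By (1), $\sigma_r\le\eta$.

**Algorithm 1: DDD for nonlinear travel times**

```
for each node i ≠ n do
    C_i ← {τ_i};  Q ← {[0,1]}
    while Q is not empty do
        remove an interval I from Q
        compute labels at d+1 equally spaced times in I and interpolate
        if I is resolved then
            add the endpoints of I to C_i
            for each j such that p_j^n(t) − t is not constant do
                for each zero x in I of its derivative do
                    add δ⌊x/δ⌋ and δ⌈x/δ⌉ to C_i
        else
            add the two closed halves of I to Q
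    for each time s = t + σ_r ≤ 1 with t in C_i and 1 ≤ r ≤ n do
        for each j ≠ i with y_ij(s) ≤ (1+ε)T do
            create a travel arc from (i,s) to (j, y_ij(s)) of length y_ij(s) − s
join chronologically consecutive copies of each node by arcs of length 0
MDP:  return a shortest travel arc from a copy of 1 to a copy of n
MTTP: return a shortest path from a copy of 1 to a copy of n
```

**Proposition 2** *Algorithm 1 satisfies the complexity bounds of Theorem 1.*

**Proof.** On an interval of length at most $\delta$, each $a^h_{ij}$ is within $\Gamma\delta$ of a constant. Such an interval is resolved by Lemma 5(b), so the bisection has depth at most $3d$.

Let $S$ be the bound on the number of pieces in Proposition 1. By Lemma 5(b), an unresolved interval contains an endpoint of a piece for one of the $n^2$ functions $a^h_{ij}$. Each endpoint lies in at most two intervals per level. Thus $O(dn^2S)$ intervals are examined for each $i$. Each contributes $O(nd)$ points to $C_i$, and each point causes at most $n$ further shortest path computations.

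Since $d=O(n^2\log(\Lambda/\varepsilon))$, the stated count follows. All times and labels have $O(d)$ bits. The final time-expanded network is acyclic, and its size is $O(n)$ times the number of shortest path computations. □

The same proof applies with $S$ equal to the number of pieces actually needed on the given instance. The algorithm is therefore faster when the arrival functions are simple.

### 4.2 From time points to paths

Write $\omega_{ij}(t)=a_{ij}(t)-t$.

**Lemma 6** *If $u<v$ are consecutive points of $C_i$, then each $\omega_{ij}$ is within $\eta$ of a monotone function on $[u,v]$.*

**Proof.** The interval lies in one resolved interval. If $p^n_j(t)-t$ is monotone on $[u,v]$, use Lemma 5(a). Otherwise its derivative vanishes in $(u,v)$, so $v-u\le\delta$ by construction. Then $\omega_{ij}$ varies by at most $\Gamma\delta\le\eta$. □

A *schedule* is a sequence of *legs* $(i_1,t_1),\dots,(i_k,t_k)$. Its nodes $i_1=1,i_2,\dots,i_{k+1}=n$ are distinct, its times lie in $[0,1]$, and

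$$a_{i_ri_{r+1}}(t_r)\le t_{r+1}\qquad(1\le r<k).$$

Its *arrival time* is $a_{i_kn}(t_k)$, and its *cost* is $\sum_r\omega_{i_ri_{r+1}}(t_r)$. An optimal MDP solution gives a one-leg schedule. An optimal MTTP solution gives a schedule with one leg per arc. In each case the schedule arrives by $T$ and costs at most the optimal value.

The next result adapts an argument of He et al. (2022, Proposition 1), who move each waiting-free subpath until it meets a breakpoint or a neighboring subpath. Here the discovered times take the place of breakpoints.

**Proposition 3** *A schedule arriving by $T$ can be changed into one that arrives by $T+\eta$ and has $t_r\in C_{i_r}$ for every leg. The number of legs does not increase, and the cost increases by at most $(4n+1)\eta$.*

**Proof.** When $a_{in}(0)\le T$, let $\ell_i$ be the latest time with $a_{in}(\ell_i)\le T$. Continuity gives $a_{in}(\ell_i)=T$. Call a leg $(i,t)$ *anchored* if $t\in C_i$, or if it is the last leg and $t=\ell_i$.

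Take an unanchored leg $(i,t)$, and let $u<t<v$ be the neighboring points of $C_i$. Keep the other legs fixed. The values of $t$ that give a schedule arriving by $T$ form an interval $[\alpha,\beta]$. Here $\alpha$ is $0$ for the first leg, and otherwise is the arrival time of the preceding leg. For the last leg, $\beta=\ell_i$. For any other leg, departing at $\beta$ means arriving exactly when the next leg starts.

By Lemma 6, moving $t$ to a suitable endpoint of $[u,v]\cap[\alpha,\beta]$ raises the cost by at most $2\eta$. Since $0\in C_i$, the leg is then anchored or touches a neighbor with no waiting between them. In the latter case, merge the two touching legs by deleting the later one. The inequality $a_{ij}\le a_{kj}\circ a_{ik}$ shows that the result is a schedule with no greater cost or arrival time.

Each step lowers the number of legs plus the number of unanchored legs. After at most $2n$ steps, every leg is anchored.

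If the last leg starts at $\ell_i\notin C_i$, move it to $\tau_i$. By (8), this is a later departure, and both the arrival time and the cost rise by at most $\eta$. □

**Proof of Theorem 1.** For either problem, apply Proposition 3 to the schedule of an optimal solution. Then delay leg $r$ by $\sigma_r$, noting that $r\le n-1$. By (6) and $\sigma_r\ge3\delta$,

$$y_{i_ri_{r+1}}(t_r+\sigma_r)\le a_{i_ri_{r+1}}(t_r)+\Gamma\sigma_r+3\Gamma\delta\le a_{i_ri_{r+1}}(t_r)+\sigma_{r+1}.$$

Each delayed leg therefore ends no later than the next one starts, and the last ends by $T+2\eta\le(1+\varepsilon)T$. The delayed legs are travel arcs of the time-expanded network, joined by waiting arcs. Their total length exceeds the optimal value by at most $(5n+1)\eta\le\varepsilon T$. For the MDP there is only one leg.

Conversely, a travel arc ends at a time below $1$, so the sequence of Bellman–Ford steps that produced it uses only real arcs and loops. Since $\bar f\ge f$, its labels satisfy the exact travel time inequalities. Its elapsed time equals its length, and its travel time is at most its length. Expanding the returned arcs and removing cycles gives an $\varepsilon$-solution. Proposition 2 bounds the running time. □

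### 4.3 Travel times derived from speeds

Travel times are often specified through speeds (Horn 2000, Ichoua et al. 2003). An arc of length $\lambda$ with speed $v$ has arrival function $F$ defined by $\int_t^{F(t)}v=\lambda$. Even for linear $v$, the function $F$ need not be polynomial.

**Corollary 1** *Suppose arcs have positive rational lengths and piecewise polynomial speeds on $\mathbb R$, lying between given rationals $0<v_{\min}\le v_{\max}$. Then $\varepsilon$-solutions of the MDP and the MTTP can be found in time $\kappa^{O(\log n)}$.*

**Proof.** Each $F$ is increasing and $\Lambda$-Lipschitz for $\Lambda=1+\lceil v_{\max}/v_{\min}\rceil$. We construct the approximation required by Theorem 1 in polynomial time. Keep $T=1/2$, let $G$ be an antiderivative of $v$, and let $\Delta\ge1$ bound the degrees of $v$. Let $b$ be the least integer with $7\Lambda4^{-b}\le\delta T$.

As in Lemma 3, partition both $[0,T]$ and $[F(0),F(T)]$ into polynomially many intervals $J$ of two kinds. A short interval has length at most $8^{-b}$. A far interval lies in one piece of $v$, at distance at least $200\Delta|J|$ from the complex zeros of that piece. Refine the first partition by the preimage of the second.

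We claim that on each resulting cell $[u,u']$, the function $F$ is within $3\Lambda8^{-b}$ of a polynomial of degree at most $b$. A constant suffices if the cell or its image lies in a short interval.

Otherwise, rescale the restrictions of $G$ to $[u,u']$ and $[F(u),F(u')]$ affinely, to obtain polynomials $g_1$ and $g_2$ fixing $0$ and $1$. Since $G\circ F=G+\lambda$, the rescaled $F$ is $g_2^{-1}\circ g_1$. Integrating the logarithmic derivative as in Lemma 3 gives $|\log g_r'|\le21/180$, and hence $|g_r'-1|\le1/4$, on $|z|\le20$.

For $|w|\le8$ we have $|g_1(w)|\le10$, while $|g_2(z)-z|\le5$ on $|z|=20$. By Rouché's theorem, $g_2(z)=g_1(w)$ has exactly one solution with $|z|<20$. It depends holomorphically on $w$, and Cauchy's estimate proves the claim.

The algorithm does not need these partitions. On an interval $I$, starting with $[0,T]$, compute $F$ to within $8^{-b}$ at $b+1$ equally spaced points by bisection. Let $p$ interpolate these values. Accept $I$ if

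$$G(p(t)-\delta T)\le G(t)+\lambda\le G(p(t)+\delta T)\qquad\text{for all }t\in I,$$

and bisect $I$ otherwise. This univariate test is equivalent to $|p-F|\le\delta T$ on $I$. If $I$ lies in one cell or is short, the interpolation error is at most $7\Lambda4^{-b}$, so $I$ is accepted. Counting as in Proposition 2 gives polynomially many intervals. □

## 5 Lower Bounds

We now prove Theorem 2, with notation local to this section. Both reductions use the fact that small time-dependent delays are almost additive.

**Lemma 7** *Let $w_1,\dots,w_h$ be bounded in absolute value by $W$ and $W$-Lipschitz on $[-1,T+1]$, and let $0<\theta\le1/(hW)$. If $\lambda_1=\lambda\in[0,T]$ and $\lambda_{r+1}=\lambda_r+\theta w_r(\lambda_r)$, then $|\lambda_r-\lambda|\le1$ for all $r$, and*

$$\Bigl|\lambda_{h+1}-\lambda-\theta\sum_rw_r(\lambda)\Bigr|\le\theta^2h^2W^2.$$

**Proof.** By induction, $|\lambda_r-\lambda|\le\theta(r-1)W\le1$. Hence $|w_r(\lambda_r)-w_r(\lambda)|\le\theta hW^2$. Multiply by $\theta$ and sum over $r$. □

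### 5.1 One quadratic arc

Take a CNF formula with $v$ variables and $m$ clauses. Divide the variables into $k$ blocks of size $\lceil v/k\rceil$, adding unused variables if needed. Put

$$B=2^{\lceil v/k\rceil},\qquad M=32kB,\qquad u_j=M^{k-j}\quad(0\le j\le k).$$

An assignment is encoded uniquely by an integer $\sum_{j=1}^ky_ju_j<M^k$, where the digit $y_j\in\{0,\dots,B-1\}$ describes block $j$.

Fix sets of permitted digits $Y_1,\dots,Y_k$. Let $S_j=\{\sum_{r=1}^jy_ru_r:y_r\in Y_r\}$ and $V_j=\{0,\dots,(k-j)B\}$. For a function $\psi$ on $V_j$ with $|\psi|\le u_j/4$, we define a layered network $H_j[\psi]$ whose weights depend on a parameter $\lambda$. It has an entry and an exit for each $a\in V_j$.

In $H_0[\psi]$, entry $a$ is joined to exit $a$ by an arc of weight $(\lambda-\psi(a))^2$.

For $j\ge1$, define two functions on $V_{j-1}$. Let $\beta(b)=bu_j$. Let $\alpha(a)=\psi(a)-au_j$ for $a\in V_j$, and $\alpha(a)=0$ otherwise. Both have absolute value at most $kBu_j$, so we may form the three networks

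$$\tfrac14H_{j-1}[2\alpha],\qquad\tfrac12H_{j-1}[2\beta],\qquad\tfrac14H_{j-1}[2\alpha],$$

where the factors multiply all weights. For each $a\in V_j$ and $b\in a+Y_j$, join exit $a$ of the first to entry $b$ of the second, and exit $b$ of the second to entry $a$ of the third. Give both arcs weight $-\frac12(\alpha(a)-\beta(b))^2$. The entries of the first network and the exits of the third that are indexed by $V_j$ are those of $H_j[\psi]$.

**Lemma 8** *(a) For $s\in S_j$ and $a\in V_j$, some path from entry $a$ to exit $a$ has weight $(\lambda-s-\psi(a))^2$.*

*(b) If a path from entry $a$ to exit $a'$ has weight below $u_j^2/16$ at a real $\lambda$, then $a'=a$ and that weight equals $(\lambda-s-\psi(a))^2$ for some $s\in S_j$. In particular, all entry-to-exit weights are nonnegative.*

**Proof.** Both statements are clear for $j=0$. For $j\ge1$, consider a path whose three subpaths have the form in (a), with indices $a,b,a'$ and a common $s\in S_{j-1}$. The identity

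$$\tfrac12(x-2\alpha)^2+\tfrac12(x-2\beta)^2-(\alpha-\beta)^2=(x-\alpha-\beta)^2$$

shows that its weight is

$$\tfrac12\bigl(\lambda-s-\alpha(a)-\beta(b)\bigr)^2+\tfrac12\bigl(\lambda-s-\alpha(a')-\beta(b)\bigr)^2. \tag{9}$$

Since $\alpha(a)+\beta(a+y)=\psi(a)+yu_j$, taking $a'=a$ proves (a).

For (b), the three subpaths have nonnegative weights by induction, and the two joining arcs contribute at least $-4k^2B^2u_j^2$. A subpath of unscaled weight at least $u_{j-1}^2/16$ would contribute at least $16k^2B^2u_j^2$, making the total too large. So (b) applies to all three subpaths.

Their values of $s$ are multiples of $u_{j-1}$ at distance less than $u_{j-1}/2$ from $\lambda$, and hence coincide. The weight is therefore (9). If $a\ne a'$, then $|\alpha(a)-\alpha(a')|\ge u_j/2$, so (9) is at least $u_j^2/16$. Thus $a=a'$, and (9) has the required form. □

**Proof of Theorem 2(a) and (b).** The network $H_k[0]$ has one entry and one exit. For each occurrence of a literal, take a copy in which the digits of its block are restricted to those making it true. Leave the other blocks unrestricted. Put the copies for each clause in parallel, and put the clauses in series.

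If the formula is satisfiable, Lemma 8(a) gives a path of weight zero at an integer $\lambda\in[0,M^k]$. Conversely, suppose a path has weight below $1/16$ at some real $\lambda$. By Lemma 8(b), each clause is satisfied by an assignment whose code is within $1/4$ of $\lambda$. These codes coincide, so the formula is satisfiable.

The coefficient of $\lambda^2$ is $m$ on every source-to-sink path. Delete all quadratic terms and place $m\lambda^2$ on a new first arc. All paths have the same number $h$ of arcs. Add $C\lambda$ to every later arc and subtract $(h-1)C\lambda$ from the first, with $C$ large enough that all later weights are nondecreasing. Path weights are unchanged.

Set $T=M^k+h+1$. Let $W\ge1$ bound the absolute values of the weights and their derivatives on $[-h,T+1]$, and put $\theta=1/(100h^2W^2)$. An arc in position $r$ with weight $w$ receives travel time

$$c(t)=1+\theta\,w(t-r+1).$$

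These travel times are FIFO and exceed $1/2$. Only the first is nonlinear.

Choose $\varepsilon T=\theta/100$. Any timed path arriving by $(1+\varepsilon)T$ enters all its arcs before $T$. Since all travel times after the first are nondecreasing, removing intermediate waiting increases neither objective. By Lemma 7, a waiting-free path $P$ departing at $\lambda$ has objective within $\theta/100$ of $h+\theta w_P(\lambda)$, where $w_P$ is its weight. Every departure in $[0,M^k]$ is feasible.

An $\varepsilon$-solution therefore has value at most $h+\theta/50$ if the formula is satisfiable, and more than $h+\theta/20$ otherwise. The same holds for the sampled version. Indeed, interpolation leaves the linear arcs unchanged, does not decrease the convex first arc, preserves its values at integers, and preserves the bound $W$.

For fixed clause width, $\kappa\le3^kB^2v^{O(1)}$. Taking $k=\lceil\sqrt v\rceil$ gives $\kappa=2^{O(\sqrt v)}$. Time $\kappa^{o(\log\kappa)}$ would then decide 3-SAT in time $2^{o(v)}$, which proves (a).

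For (b), suppose the time is $\kappa^bT^{1-\gamma}$, where we may assume $b\ge1$ and $\gamma<1$. For constant $k$ we have $T=O(2^v)$. A sufficiently large constant $k\ge4b/\gamma$ then decides satisfiability in time $2^{(1-\gamma/2)v}v^{O(1)}$ for every fixed clause width, contradicting SETH. □

### 5.2 Hardness caused by sampling

We reduce from Simultaneous Incongruences. Given pairs of integers $1\le a_i\le b_i$, it asks whether some integer $x$ satisfies $x\not\equiv a_i\pmod{b_i}$ for all $i$. This problem is NP-complete (Garey and Johnson 1979, problem AN2). We may assume $b_i\ge2$. If a solution exists, one lies in $[0,X]$, where $X=\prod_ib_i$.

**Proof of Theorem 2(c).** Let $Q$ be the linear interpolant of $x^2$ at the integers, and let $\|x\|$ be the distance from $x$ to the nearest integer. The slope of $Q$ rises by $2$ at each integer. Hence, for $0<s\le1/2$,

$$Q(x+s)-2Q(x)+Q(x-s)=2\,(s-\|x\|)_+. \tag{10}$$

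Put $m_i=i+1/b_i$ and

$$\Phi(\lambda)=2\|\lambda\|+\sum_i2\Bigl(\frac1{b_i}-\Bigl\|m_i\lambda-\frac{a_i}{b_i}\Bigr\|\Bigr)_+.$$

If $x$ solves the incongruences, then $\Phi(x)=0$. If there is no solution, the integer nearest to any $\lambda$ is congruent to $a_i$ modulo $b_i$ for some $i$. In that case

$$\Phi(\lambda)\ge2\|\lambda\|+2\bigl(1/b_i-m_i\|\lambda\|\bigr)_+\ge g,\qquad\text{where } g=\min_j\frac2{b_jm_j}.$$

By (10), with $x=\lambda+1/2$ and $s=1/2$ for the first term, we can write $\Phi=\sum_{r=1}^hw_r$, where $w_r(\lambda)=\gamma_rQ(\mu_r\lambda+\nu_r)$. The parameters satisfy $\gamma_r\in\{1,-2\}$, $|\nu_r|\le2$, $\mu_1=1$, $\nu_1=0$ and $1\le\mu_{r+1}/\mu_r\le3$.

Let $\tau_r(x)=\mu_rx+\nu_r+20^r$ and $T=\lceil\tau_h(X+2)\rceil+1$. Build a path that begins with an arc of constant travel time $20$. For $r=1,\dots,h$, append two arcs:

1. A quadratic arc with travel time $1+\theta\mu_r\gamma_r(t-20^r)^2$.
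2. A linear arc whose arrival function sends $\tau_r(x)+1$ to $\tau_{r+1}(x)$ if $r<h$, and to $x+T-X-1$ if $r=h$.

For $r<h$, the linear arrival function has slope in $[1,3]$, and its value at $0$ is at least $20^{r+1}-2-3(20^r+3)>1$. For $r=h$, it has slope in $(0,1]$, and its value at $T$ is at least $T+1$. So all linear arcs are FIFO and have travel time at least $1$ on $[0,T]$.

Take $W$ as in Lemma 7. Choose $0<\theta\le1/(hW)$, with polynomially many bits, so that $\theta h^2W^2\le g/4$ and the quadratic arcs are FIFO with travel time at least $1/2$.

In the sampled version, departure at $\lambda$ without waiting reaches the $r$th quadratic arc at time $\tau_r(\lambda_r)$, where $\lambda_1=\lambda$ and $\lambda_{r+1}=\lambda_r+\theta w_r(\lambda_r)$. By Lemma 7, every departure in $[0,X]$ is feasible. Whenever all arcs are entered by time $T$, the duration is within $\theta g/4$ of

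$$T-X-1+\theta\Phi(\lambda).$$

Take $\varepsilon T=\min\{1/4,\theta g/4\}$, so that an $\varepsilon$-solution enters all arcs before $T$. By FIFO, waiting cannot reduce its duration. Its duration is thus at most $T-X-1+\theta g/2$ if the incongruences have a solution, and at least $T-X-1+3\theta g/4$ otherwise. □

## 6 Concluding Remarks

For continuous piecewise polynomial FIFO travel times, a quasi-polynomial number of time points suffices to solve the MDP and the MTTP to any polynomial number of digits, and a simple refinement rule finds them. The number is linear in the number of pieces. Under ETH, the logarithmic exponent of the running time is unavoidable.

The lower bounds also bear on the practice of sampling first and optimizing afterward. Breakpoint enumeration solves a sampled instance in time $T\kappa^{O(1)}$. Under SETH, no algorithm saves a power of $T$ while remaining polynomial in $\kappa$. At high accuracy, the sampled MDP is strictly harder than the polynomial MDP from which it came, unless every problem in NP can be solved in quasi-polynomial time.

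Our guarantees concern $\varepsilon$-solutions, and we have not tested the algorithm computationally. We do not bound the exact number of times the fastest path changes. Whether that number is quasi-polynomial for quadratic FIFO arcs is left open.

## References

Basu, S., R. Pollack, M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Boland, N., M. Hewitt, L. Marshall, M. Savelsbergh. 2017. The continuous-time service network design problem. *Operations Research* **65**(5) 1303–1321.

Carstensen, P. J. 1983. *The complexity of some problems in parametric linear and combinatorial programming*. Ph.D. thesis, University of Michigan.

Foschini, L., J. Hershberger, S. Suri. 2014. On the complexity of time-dependent shortest paths. *Algorithmica* **68**(4) 1075–1097.

Gajjar, K., J. Radhakrishnan. 2019. Parametric shortest paths in planar graphs. *Proceedings of FOCS 2019*. arXiv:1811.05115.

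Gajjar, K., G. Varma, P. Chatterjee, J. Radhakrishnan. 2021. Generalized parametric path problems. *Proceedings of UAI 2021*.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman.

Gusfield, D. 1980. *Sensitivity analysis for combinatorial optimization*. Ph.D. thesis, University of California, Berkeley.

He, E., N. Boland, G. Nemhauser, M. Savelsbergh. 2022. Dynamic discretization discovery algorithms for time-dependent shortest path problems. *INFORMS Journal on Computing* **34**(2) 1086–1114.

Horn, M. E. T. 2000. Efficient modeling of travel in networks with time-varying link speeds. *Networks* **36**(2) 80–90.

Ichoua, S., M. Gendreau, J.-Y. Potvin. 2003. Vehicle dispatching with time-dependent travel times. *European Journal of Operational Research* **144**(2) 379–396.

Impagliazzo, R., R. Paturi. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* **62**(2) 367–375.

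Mulmuley, K., P. Shah. 2001. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* **63**(2) 253–267.

Orda, A., R. Rom. 1990. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. *Journal of the ACM* **37**(3) 607–625.

Yomdin, Y. 2015. Smooth parametrizations in dynamics, analysis, diophantine and computational geometry. *Japan Journal of Industrial and Applied Mathematics* **32** 411–435. arXiv:1406.1719.
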